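# When the permutation test of independence matches the oracle: a necessary and sufficient condition in arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the ordinary permutation distribution of the generalized distance covariance approximates its null distribution under known marginals. The dimensions, kernels and joint law may all change with the sample size. Assume only that the two distance variances are finite and positive, and standardize the statistic by them. Then the approximation holds, in Wasserstein distance, under every alternative if and only if it holds under independence. Both are equivalent to an explicit Lindeberg-type condition on the marginals. For the sample distance correlation we prove a finite-sample bound with no moment assumption, uniform over all joint laws with given marginals. No limit distribution is required. If the oracle law is also asymptotically non-atomic, the permutation and oracle p-values agree asymptotically. The proof rests on a dimension-free Hilbert–Schmidt bound for the mixed Hessian of a permutation average. It also gives a bound, uniform over all distributions, for a class of bounded dependence measures.

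## 1. Introduction

Tests of independence based on distance covariance (Székely et al., 2007), on the Hilbert–Schmidt independence criterion (Gretton et al., 2007), or on their common generalization (Lyons, 2013; Sejdinovic et al., 2013) are usually calibrated by permutation. Exchangeability guarantees the level. It says nothing about the critical value under an alternative, and that value determines the power. The natural benchmark is an oracle who knows both marginals and simulates the null distribution from their product.

The paper from which we start, cited as [HP], approximates this null distribution in arbitrary dimension by a weighted sum of chi-squared variables. It assumes metrics of negative type and the condition $M_{X,\delta}M_{Y,\delta}=o(n^{\delta/2})$ on standardized moments. It poses as an open problem the justification of permutation calibration under alternatives and in high dimension. It then avoids the problem with a Half-Permutation procedure, which pairs the $X$-values of one half of the sample with the $Y$-values of the other half.

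Several results on the ordinary procedure are available. Hoeffding (1952) and Romano (1989) obtained the convergence of permutation distributions from limit theorems. Albert et al. (2015) proved a Gaussian limit under any fixed alternative for a class of nondegenerate U-statistics, and Berrett et al. (2021) gave normal approximations for permuted degenerate U-statistics. Rindt et al. (2021) proved consistency against fixed alternatives. Kim et al. (2022) bounded permutation critical values by two moments. From simulations for a related statistic, they conjectured that the permutation and null distributions also agree in high dimension. Zou et al. (2026) proved decoupling and randomization inequalities for double-indexed permutation statistics.

Two difficulties stand in the way of a general answer. First, the oracle law need not be close to any Gaussian quadratic form. Second, permuting does not make the two samples independent. For a fixed joint law with infinite $\chi^2$-information, the permuted sample and an oracle sample are asymptotically singular, as conjectured by Bai and Hsing (2005) and proved by Jiao et al. (2025). Contiguity arguments like those of Chung and Romano (2013) are therefore unavailable.

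We compare the permutation law with the oracle law directly. Our main result, Theorem 3.1, assumes only finite positive distance variances. It shows that for the standardized generalized distance covariance, approximation under independence implies approximation under every alternative, and it characterizes when this happens. Theorem 3.2 gives a moment-free bound for the distance correlation. Corollary 3.4 settles the open problem of [HP] under the assumptions of that paper. The theorems also cover a Poisson regime, outside those assumptions, in which Half-Permutation at nominal level $0.05$ has limiting size $0.18$.

Section 2 sets up the problem and Section 3 states the main results. Section 4 gives the underlying comparison theorem and applies it to other dependence measures. Section 5 contains examples. All proofs are in the appendices.

We write $[n]_s$ for the set of $s$-tuples of distinct elements of $[n]=\{1,\dots,n\}$, and $(n)_s$ for its cardinality. For arrays, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, and $\|\cdot\|_1$ is the sum of the absolute entries. The permutation $\pi$ is uniform and independent of the data, and $E_\pi$ averages over it alone. The Wasserstein distance of order one is $\mathcal W$. The symbol $\lesssim$ hides a constant that does not depend on $n$ or on the distributions.

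## 2. Permutation and oracle distributions

### 2.1. Generalized distance covariance

Let $(X_i,Y_i)$, $i\in[n]$, be i.i.d. with law $P$ on a product of measurable spaces. We call $P$ a coupling of its marginals and put $Q=P_X\times P_Y$. Let $\rho_X$ and $\rho_Y$ be symmetric measurable kernels. They need not be metrics or have negative type. All these objects may depend on $n$.

Our matrices are symmetric and $n\times n$, with zero diagonal. Let $\mathcal U$ be the subspace of those with zero row sums. The orthogonal projection onto $\mathcal U$ is the U-centering of Székely and Rizzo (2014),
$$
(\Pi c)_{ij}=c_{ij}-\frac{c_{i\cdot}+c_{j\cdot}}{n-2}+\frac{c_{\cdot\cdot}}{(n-1)(n-2)},\qquad i\ne j,
$$
where dots denote sums. It annihilates matrices of the form $u_i+u_j$, and the formula gives
$$
\|\Pi c\|_1\lesssim\|c\|_1,\qquad \|c-\Pi c\|^2\lesssim n^{-1}\sum_i c_{i\cdot}^2. \tag{2.1}
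$$
Let $\hat A$ and $\hat B$ be the U-centered versions of $(\rho_X(X_i,X_j))_{i\ne j}$ and $(\rho_Y(Y_i,Y_j))_{i\ne j}$. The unbiased sample generalized distance covariance and the sample correlation are
$$
V_n=\frac{\langle\hat A,\hat B\rangle}{n(n-3)},\qquad R_n=\frac{\langle\hat A,\hat B\rangle}{\|\hat A\|\,\|\hat B\|},
$$
with $0/0=0$ throughout.

When $\rho_X(X_1,X_2)$ is integrable, define
$$
d_X(x,x')=\rho_X(x,x')-E\rho_X(x,X_1)-E\rho_X(X_1,x')+E\rho_X(X_1,X_2).
$$
The distance variance is $F_X^2=Ed_X(X_1,X_2)^2$. Define $d_Y$ and $F_Y$ likewise.

**ASSUMPTION 2.1.** For each $n$, both kernels are integrable and $0<F_X,F_Y<\infty$.

No uniformity in $n$ is required. Under this assumption put
$$
a=d_X/F_X,\qquad b=d_Y/F_Y,\qquad g(x)=Ea(x,X_1)^2,\qquad M_{X,\delta}=E|a(X_1,X_2)|^{2+\delta}.
$$
A kernel and its sample matrix share a symbol, so that $a_{ij}=a(X_i,X_j)$ for $i\ne j$.

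### 2.2. Two calibrations

For a statistic $T_n$, the *permutation law* $\mu_n$ is the conditional law, given the data, of $T_n$ computed from $(X_i,Y_{\pi(i)})_{i\le n}$. The *oracle law* $\mu_n^\circ$ is the law of $T_n$ under $Q$. Thus $\mu_n^\circ=E_Q\mu_n$.

We call $T_n$ *oracle equivalent* under a sequence of couplings if $\mathcal W(\mu_n,\mu_n^\circ)\to0$ in probability. For the statistics below, the second moments of both laws are bounded in probability. The Lévy distance would therefore give the same notion.

## 3. Oracle equivalence in arbitrary dimension

The following quantities measure the largest contribution of one $X$-observation to the null statistic:
$$
e_i=E_Q\Big[\,\Big|\frac1n\sum_{j\ne i}a_{ij}b_{ij}\Big|\ \Big|\ X_1,\dots,X_n\Big],\qquad \Lambda_X=E\max_{i\le n}e_i .
$$
Define $\Lambda_Y$ by exchanging the roles of the samples. Both depend only on the marginals and the kernels.

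**THEOREM 3.1.** *Under Assumption 2.1, let $T_n=(n-3)V_n/(F_XF_Y)$. The following are equivalent.*

1. *$T_n$ is oracle equivalent under independence.*
2. *$T_n$ is oracle equivalent under every sequence of couplings of the given marginals.*
3. *$\Lambda_X+\Lambda_Y\to0$.*

**REMARK 1.** The implication from (1) to (2) is false for general statistics. Take uniform marginals on $[0,1]$, and let $T_n$ indicate that the two samples coincide as sets. Oracle equivalence holds under independence and fails when $Y=X$.

**REMARK 2.** For linear statistics of triangular arrays, the bootstrap works exactly when the normal approximation does (Mammen, 1992). Permutation calibration has no such restriction. Condition (3) allows Poisson limits, as Example 2 shows.

For the correlation, no moments are needed. Define the leverages and a measure of their maximum by
$$
\ell_i=\frac{\sum_j\hat A_{ij}^2}{\|\hat A\|^2},\qquad \kappa_X=\inf\Big\{s>0:\ P\big(\max_i\ell_i>s\big)\le s\Big\},
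$$
and define $\kappa_Y$ likewise. The leverages are observable, and $\kappa_X\to0$ means that the largest one tends to zero in probability.

**THEOREM 3.2.** *Let $T_n=nR_n$ and $n\ge8$. There is an absolute constant $C$ such that, for all symmetric kernels and every joint law $P$,*
$$
E_P\,\mathcal W(\mu_n,\mu_n^\circ)\le C(\kappa_X+\kappa_Y)^{1/14}.
$$

The conditions of both theorems can be verified one marginal at a time.

**PROPOSITION 3.3.** *Under Assumption 2.1, suppose that for every $\varepsilon>0$,*
$$
E\big[g(X_1)I\{g(X_1)>\varepsilon n\}\big]+E\big[a_{12}^2I\{a_{12}^2>\varepsilon n^2\}\big]\to0. \tag{3.1}
$$
*Then $\Lambda_X\to0$, $\kappa_X\to0$, and $\|\hat A\|/(nF_X)\to1$ in probability. Condition (3.1) holds in each of the following cases, where $\delta>0$ is fixed:*

- *$P_X$ and $\rho_X$ do not depend on $n$;*
- *$M_{X,\delta}=o(n^{\delta/2})$;*
- *$\rho_X$ has negative type and $M_{X,\delta}=o(n^{\delta})$.*

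For metrics of negative type, $\max(M_{X,\delta},M_{Y,\delta})=o(n^\delta)$ is thus enough for oracle equivalence.

Let $p_n=\mu_n([T_n,\infty))$ and $p_n^\circ=\mu_n^\circ([T_n,\infty))$ be the permutation and oracle p-values.

**COROLLARY 3.4.** *Suppose that $T_n$ is oracle equivalent under every sequence of couplings and that*
$$
\lim_{h\downarrow0}\limsup_{n\to\infty}\sup_z\mu_n^\circ([z,z+h])=0. \tag{3.2}
$$
*Then, under every sequence of couplings, the Kolmogorov distance between $\mu_n$ and $\mu_n^\circ$ tends to zero in probability, and so does $p_n-p_n^\circ$. Hence, for all $\alpha,\varepsilon>0$,*
$$
P(p_n^\circ\le\alpha-\varepsilon)-o(1)\le P(p_n\le\alpha)\le P(p_n^\circ\le\alpha+\varepsilon)+o(1).
$$
*Both hypotheses hold for $T_n=nR_n$ in the setting of [HP] whenever $M_{X,\delta}M_{Y,\delta}=o(n^{\delta/2})$ for some $\delta\in(0,1]$. In that case the permutation distribution function also converges uniformly, in probability, to the chi-squared mixture $H$ of [HP], in the sense that their difference vanishes.*

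In that setting the ordinary permutation test therefore has the oracle property of Half-Permutation, together with its own finite-sample control of the level.

## 4. A general comparison theorem

### 4.1. Statistics of product type

Let $\mathcal H_s$ be the space of arrays on $[n]^s$ that vanish outside $[n]_s$ and sum to zero in each index. Fix orders $s_1,\dots,s_J\in[r]$ and put $\mathcal H=\bigoplus_l\mathcal H_{s_l}$. For $A,B\in\mathcal H$ define
$$
S_\pi(A,B)=\sum_{l=1}^J n^{s_l/2}\sum_{i\in[n]_{s_l}}A_l(i)B_l(\pi i),
$$
where $\pi$ acts on each entry of a tuple.

Let $A=A(X_1,\dots,X_n)$ and $B=B(Y_1,\dots,Y_n)$ be measurable and equivariant, meaning that relabeling a sample relabels its array. Each entry may depend on the whole sample. We consider $T_n=S_{\mathrm{id}}(A,B)$, whose permuted version is $S_\pi(A,B)$.

Let $(X_i')$ be an independent copy of the $X$-sample, and let $D_i$ be the change in $A$ when $X_i$ alone is replaced by $X_i'$. Set
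$$
v_A=E\sum_i\|D_i\|^2,\qquad \gamma_A=E\sup_{\|Z\|\le1}\sum_i\langle D_i,Z\rangle^2 .
$$
Thus $v_A$ is the total sensitivity of $A$, and $\gamma_A$ is its largest sensitivity in one direction. Define $v_B$ and $\gamma_B$ likewise.

**THEOREM 4.1.** *Let $n\ge4r$, and suppose that $E\|A\|^2$, $E\|B\|^2$, $v_A$ and $v_B$ are at most $K$. Keep $r$, $J$ and $K$ bounded.*

1. *If $\gamma_A+\gamma_B\to0$, then $T_n$ is oracle equivalent under every sequence of couplings.*
2. *If $\min(\gamma_A,\gamma_B)\to0$, then $E_P\varphi(S_\pi)-E_Q\varphi(S_\pi)\to0$ under every sequence of couplings, for every bounded $\varphi\in C^2$ with bounded first and second derivatives.*
3. *If $\|A\|^2,\|B\|^2\le K$ always, then for every coupling,*
$$
E_P\,\mathcal W(\mu_n,\mu_n^\circ)\le C(r,J,K)\,(\gamma_A+\gamma_B)^{1/14}.
$$

**REMARK 3.** We interpolate between $P$ and $Q$, in the spirit of the Gaussian comparison method of Slepian (1962). The derivative along the path involves the mixed Hessian of $(A,B)\mapsto E_\pi\varphi(S_\pi(A,B))$. An operator norm bound on this Hessian would give an error of constant order. Lemma A.2 shows that its *Hilbert–Schmidt* norm is bounded independently of $n$. Dependence that is spread over many directions therefore has little effect.

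### 4.2. Other dependence measures

For $r\ge4$, consider
$$
U_n=\frac1{(n)_r}\sum_{i\in[n]_r}f_X(X_{i_1},\dots,X_{i_r})\,f_Y(Y_{i_1},\dots,Y_{i_r}).
$$
Suppose that each kernel changes sign when its first two arguments are exchanged, and also when its third and fourth are exchanged.

Up to constant factors, this class contains the unbiased versions of Hoeffding's (1948) statistic, the sign covariance of Bergsma and Dassios (2014), and the unweighted Ball covariance of Pan et al. (2020). For the last of these, $f_X=(I_1-I_2)(I_3-I_4)$, where $I_j=I\{\rho_X(x_j,x_5)\le\rho_X(x_6,x_5)\}$.

**COROLLARY 4.2.** *Suppose also that $|f_X|,|f_Y|\le1$ and $n\ge4r$. For $T_n=nU_n$ and every joint law on any pair of spaces,*
$$
E_P\,\mathcal W(\mu_n,\mu_n^\circ)\le C_r\,n^{-1/14}.
$$

The error here is on the scale of $nU_n$. It is informative when the null fluctuations of $nU_n$ are larger than $n^{-1/14}$.

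## 5. Examples

Both examples use Euclidean distances.

**EXAMPLE 1 (failure of oracle equivalence).** Let $X$ and $Y$ be Bernoulli with means $1/n$ and $1/2$. Then $|a(1,1)|=n-1$ and $|b|=1$. With probability tending to $1-2/e$, at least two $X$-values equal one, and then $\max_ie_i\ge(n-1)/n$. By Theorem 3.1, the standardized covariance is not oracle equivalent, even under independence.

**EXAMPLE 2 (a Poisson regime).** Let each marginal be uniform on the $k$ vertices of a regular simplex, where $n^2/(2k^2)\to\lambda\in(0,\infty)$. Here $g=1$ and $a^2\le k$, so (3.1) holds. Hence $nR_n$ is oracle equivalent under every sequence of couplings. Under independence,
$$
nR_n\Rightarrow\sqrt{2/\lambda}\,(N-\lambda),\qquad N\sim\mathrm{Poisson}(\lambda). \tag{5.1}
$$
Half-Permutation estimates the same expression with $\lambda/4$ in place of $\lambda$. For $\lambda=0.2$ and nominal level $0.05$, its null rejection probability tends to $1-e^{-0.2}\approx0.18$. This does not contradict [HP], because $M_{X,\delta}M_{Y,\delta}$ has order $n^\delta$ here.

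## 6. Conclusion

For the standardized generalized distance covariance, dependence between the samples cannot destroy oracle equivalence. The only obstruction is a non-negligible contribution from a single observation, and it is already present under independence. We have not shown that the leverage condition is necessary for the self-normalized statistic $nR_n$, and we do not claim that the exponent $1/14$ is optimal.

## APPENDIX

The proofs use three lemmas, which are proved after the references. Constants may depend on $r$, $J$ and $K$.

**LEMMA A.1.** *Let $n\ge2s$, and let $w:[n]^s\times[n]^s\to\mathbb R$ sum to zero in each of its $2s$ indices. Then*
$$
E_\pi\Big(\sum_{i\in[n]_s}w(i,\pi i)\Big)^2\le C_s\,n^{-s}\|w\|^2 .
$$

**LEMMA A.2.** *Let $n\ge4r$. For $A,B\in\mathcal H$ we have $E_\pi S_\pi(A,B)^2\lesssim\|A\|^2\|B\|^2$. For $\varphi\in C^2$, the function $\Psi(A,B)=E_\pi\varphi(S_\pi(A,B))$ satisfies*
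$$
\|\nabla\Psi\|\lesssim\|\varphi'\|_\infty(\|A\|+\|B\|),\qquad
\|\nabla_A\nabla_B\Psi\|_{\mathrm{HS}}\lesssim\|\varphi'\|_\infty+\|\varphi''\|_\infty\|A\|\|B\| .
$$

**LEMMA A.3.** *Let $f(A,B)$ be bounded and $C^2$. Suppose that $\|\nabla f\|\le L_1$ and $\|\nabla_A\nabla_Bf\|_{\mathrm{HS}}\le L_2$ on a product of convex sets containing the ranges of $A$ and $B$. Put $v=v_A+v_B$. For every coupling and every $\eta\in(0,1]$,*
$$
|E_Pf-E_Qf|\le2L_1\sqrt{\eta v}+L_2\sqrt{\min(\gamma_A,\gamma_B)\,v/\eta}, \tag{A.1}
$$
$$
E_P|f-E_Pf|\le2L_1\sqrt{\eta v}+L_1\sqrt{(\gamma_A+\gamma_B)/\eta}. \tag{A.2}
$$

### A.1. Proof of Theorem 4.1

For $h\in(0,1]$, let $\Psi_x$ be the function of Lemma A.2 with $\varphi(y)=\Phi((x-y)/h)$, where $\Phi$ is the standard normal distribution function. Then $\Psi_x(A,B)$ and $E_Q\Psi_x$ are the distribution functions of $\mu_n$ and $\mu_n^\circ$ convolved with $N(0,h^2)$. The distance $\mathcal W$ is the $L^1$ distance between distribution functions. Applying Chebyshev's inequality on $|x|>1/h$ gives
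$$
\mathcal W(\mu_n,\mu_n^\circ)\lesssim h\big(1+\|A\|^2\|B\|^2\big)+\int_{-1/h}^{1/h}|\Psi_x(A,B)-E_Q\Psi_x|\,dx. \tag{A.3}
$$

*Part (3).* Let $\gamma=\gamma_A+\gamma_B$. We may assume $0<\gamma\le1$: larger values are trivial, and zero follows by a limit. By Lemma A.2 we can take $L_1\lesssim h^{-1}$ and $L_2\lesssim h^{-2}$. Choose $h=\gamma^{1/14}$ and $\eta=\gamma^{3/7}$. Lemma A.3 yields
$$
E_P|\Psi_x-E_Q\Psi_x|\lesssim h^{-1}\sqrt\eta+h^{-2}\sqrt{\gamma/\eta}=2h^2 .
$$
Substituting in (A.3) proves (3).

*Parts (1) and (2).* Let $\chi$ be a fixed smooth radial cutoff with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. For $\varrho\ge1$ put
$$
f(A,B)=\Psi(A,B)\,\chi(A/\varrho)\,\chi(B/\varrho).
$$
The additional terms in the mixed Hessian have rank one. Hence $L_1$ and $L_2$ are bounded independently of $n$. Moreover, $E|f-\Psi|\le2K\|\varphi\|_\infty/\varrho^2$ under any coupling.

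Apply (A.1), and let $n\to\infty$, then $\eta\to0$, then $\varrho\to\infty$. This proves (2). Under the hypothesis of (1), the same argument with (A.2) added gives $\sup_xE_P|\Psi_x-E_Q\Psi_x|\to0$ for fixed $h$. Since $\|A\|\|B\|=O_P(1)$, (A.3) proves (1). ∎

### A.2. Proof of Theorem 3.1

We have $T_n=S_{\mathrm{id}}(A,B)$ with $A=\Pi a/n$, $B=\Pi b/n$, $J=1$ and $s_1=2$. Clearly (2) implies (1).

Two facts are used repeatedly. Since $b$ is doubly centered, every deterministic matrix $c$ satisfies
$$
E\langle c,b\rangle^2=2\|c\|^2. \tag{A.4}
$$
If $c$ is instead a symmetric kernel with $Ec_{12}^2\le1$, then (2.1) gives
$$
n^{-2}E\|c-\Pi c\|^2\lesssim n^{-1}+E\big(E[c_{12}\mid X_1]\big)^2. \tag{A.5}
$$

**Proof that (1) implies (3).** Work under $Q$, write $\mathbf X$ for the $X$-sample, and put $W=\langle a,b\rangle/n$. By (A.4) and (A.5), $E(W-T_n)^2\lesssim1/n$.

Let $\varphi(x)=\sqrt{1+x^2}$, $c_n=\int\varphi\,d\mu_n^\circ$ and $G(\mathbf X)=E[\varphi(W)\mid\mathbf X]$. The distance $\mathcal W(\mu_n,\mu_n^\circ)$ is bounded in $L^2$, so by (1) it tends to zero in $L^1$. Since $\varphi$ is Lipschitz, conditioning on $\mathbf X$ gives
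$$
E|G(\mathbf X)-c_n|\to0. \tag{A.6}
$$

For $\mathcal I\subset[n]$, let $W_{\mathcal I}$ be $W$ with all terms that involve an index in $\mathcal I$ removed. It is the conditional expectation of $W$ given $\mathbf X$ and $(Y_j)_{j\notin\mathcal I}$. Let $i^*=i^*(\mathbf X)$ maximize $e_i$, and write $W_*=W_{\{i^*\}}$. Then $E|W-W_*|=2\Lambda_X$.

Fix $\theta\in(0,1)$. Let $\mathcal I_0$ contain each index independently with probability $\theta$, and put $\mathcal I=\mathcal I_0\cup\{i^*\}$. Replace the $X_i$ with $i\in\mathcal I$ by fresh observations. Call the new sample $\tilde{\mathbf X}$ and the new statistic $\tilde W$.

Resampling on $\mathcal I_0$ would preserve the law of $\mathbf X$. Resampling on $\mathcal I$ is the same experiment conditioned on $\{i^*\in\mathcal I_0\}$, an event of probability $\theta$ that is independent of $\mathbf X$. Therefore
$$
E|G(\tilde{\mathbf X})-c_n|\le\theta^{-1}E|G(\mathbf X)-c_n|\to0 .
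$$
By (A.4),
$$
E(\tilde W-W_{\mathcal I})^2\le\frac4{n^2}E\Big[|\mathcal I|\Big(n+\sum_jg(X_j)\Big)\Big]\le8\Big(\theta+\frac1n\Big).
$$
Since $i^*\in\mathcal I$, Jensen's inequality gives $E\varphi(W_{\mathcal I})\le E\varphi(W_*)$. Together with (A.6), these bounds yield
$$
E\varphi(W)=E\varphi(\tilde W)+o(1)\le E\varphi(W_*)+\sqrt{8\theta}+o(1).
$$

As $\theta$ is arbitrary and $E[\varphi'(W_*)(W-W_*)]=0$, the nonnegative variable
$$
\varphi(W)-\varphi(W_*)-\varphi'(W_*)(W-W_*)
$$
has mean tending to zero. Now $\varphi''$ is bounded below on compact sets, and $EW_*^2\le EW^2\le2$. Hence $W-W_*\to0$ in probability and in $L^1$. Thus $\Lambda_X\to0$, and by symmetry $\Lambda_Y\to0$.

**Proof that (3) implies (2).** We split each kernel into a stable part and a part supported on few rows.

*Step 1: truncation.* For $t\in(0,1]$ define
$$
a^0(x,x')=a(x,x')\,I\{g(x)\le tn,\ g(x')\le tn,\ a(x,x')^2\le tn^2\},\qquad a^1=a-a^0 .
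$$
Put $A^0=\Pi a^0/n$ and $A^1=\Pi a^1/n$. Define $B^0$ and $B^1$ likewise.

For any symmetric kernel $c$ with $Ec_{12}^2\le1$, write $r_i(c)=n^{-2}\sum_jc_{ij}^2$, and let $r_i'(c)$ be its value after $X_i$ is replaced. The change $\Delta_i$ in $c/n$ is supported on row and column $i$, and $\|\Delta_i\|^2\le4(r_i+r_i')$. For a unit $Z\in\mathcal U$,
$$
\sum_i\langle\Pi\Delta_i,Z\rangle^2=\sum_i\langle\Delta_i,Z\rangle^2\le2\max_i\|\Delta_i\|^2 .
$$
Thus $\Pi c/n$ has $v\le8$ and $\gamma\le16\,(E\sum_ir_i^2)^{1/2}$. Expanding the square and using the truncation gives
$$
E\sum_ir_i(a^0)^2\le n^{-2}E(a^0_{12})^4+n^{-1}E\big(E[(a^0_{12})^2\mid X_1]\big)^2\le2t. \tag{A.7}
$$

Put $\Lambda=\Lambda_X+\Lambda_Y$ and take $t=(\Lambda+1/n)^{1/4}$. Then $\gamma_{A^0},\gamma_{B^0}\to0$, $tn\to\infty$ and $\Lambda/t^2\to0$.

Let $\mathcal S_X$ contain the indices $i$ with $g(X_i)>tn$ or $\max_ja_{ij}^2>tn^2$. Every nonzero entry of $a^1$ has an index in $\mathcal S_X$, and $E|\mathcal S_X|\le2/t$ by Markov's inequality. Define $\mathcal S_Y$ likewise.

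*Step 2: $S_\pi(A^1,B^1)\to0$ in probability under every coupling.* Put $m_X=n^{-3/2}\max_i\sum_j|a_{ij}|$, and define $m_Y$ likewise.

Under $Q$, given $\mathbf X$ and $Y_i$, the terms $a_{ij}b_{ij}$ are independent and centered. By symmetrization,
$$
2ne_i\ge E_Q\big[\max_j|a_{ij}b_{ij}|\ \big|\ \mathbf X\big].
$$
Let $j^*$ index a row of $b$ with the largest absolute sum, with ties broken uniformly. By exchangeability, for $i\ne j$,
$$
E\big[|b_{ij}|\,I\{j^*=j\}\big]=\frac{n^{3/2}Em_Y}{n(n-1)} .
$$
Bounding the maximum below by its term at $j^*$ gives $2e_i\ge n^{-3/2}\sum_j|a_{ij}|\,Em_Y$. Hence $Em_X\,Em_Y\le2\Lambda$.

The triangle inequality and (2.1) now give
$$
E_\pi|S_\pi(A^1,B^1)|\le\frac{\|A^1\|_1\|B^1\|_1}{n-1}\lesssim|\mathcal S_X|\,|\mathcal S_Y|\,m_Xm_Y=O_P(\Lambda/t^2).
$$
The last step applies Markov's inequality to each factor separately, so it holds under any coupling.

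*Step 3: the cross terms.* Under $Q$, the variable $S_\pi(A^1,B)$ has the law of
$$
n^{-1}\langle a^1,b\rangle-n^{-1}\langle a^1-\Pi a^1,b\rangle .
$$
The first term is twice a sum of $|\mathcal S_X|$ partial row sums of $n^{-1}a_{ij}b_{ij}$, with index sets determined by $\mathbf X$. Deleting terms from a sum of independent centered variables cannot increase its $L^1$ norm. The conditional mean absolute value of the first term is therefore at most $2|\mathcal S_X|\max_ie_i=O_P(\Lambda/t)$.

For the second term, note that $Ea^1(x,X_1)=0$ if $g(x)>tn$. Otherwise $a^1(x,X_1)\ne0$ with probability at most $2/(tn)$. The Cauchy–Schwarz inequality then gives $(Ea^1(x,X_1))^2\le2g(x)/(tn)$. By (A.4) and (A.5), the second term has second moment $O(1/(tn))$.

Combined with Step 2, this shows that $S_\pi(A^1,B^0)\to0$ in probability under $Q$. Since $\gamma_{B^0}\to0$, Theorem 4.1(2) with $\varphi(x)=1-e^{-x^2}$ gives the same convergence under every sequence of couplings. The term $S_\pi(A^0,B^1)$ is treated symmetrically.

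*Step 4: conclusion.* We have shown that $S_\pi(A,B)-S_\pi(A^0,B^0)\to0$ in probability under both $P$ and $Q$. By Lemma A.2, its conditional second moment given the data is $O_P(1)$, and its second moment under $Q$ is bounded. So replacing $(A,B)$ by $(A^0,B^0)$ changes the permutation law by $o_P(1)$ and the oracle law by $o(1)$ in $\mathcal W$. Theorem 4.1(1) applies to $(A^0,B^0)$ and completes the proof. ∎

### A.3. Proof of Theorem 3.2

Take $A=\hat A/\|\hat A\|$ and $B=\hat B/\|\hat B\|$. By Theorem 4.1(3), it suffices to prove $v_A\lesssim1$ and $\gamma_A\lesssim\kappa_X$.

Let $\Pi_i$ be the orthogonal projection onto the space of all $\Pi c$ with $c$ supported on row and column $i$. If that row is constant off the diagonal, then $\Pi c=0$. If it equals a vector $d$ with zero sum, the formula for $\Pi$ gives
$$
\|\Pi c\|^2=2\|d\|^2\,\frac{n-3}{n-2}\ge\|d\|^2 .
$$
For $Z\in\mathcal U$ we have $\langle Z,\Pi c\rangle=2\sum_jZ_{ij}d_j$. Therefore
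$$
\|\Pi_iZ\|^2\le4\sum_jZ_{ij}^2,\qquad\sum_i\|\Pi_iZ\|^2\le4\|Z\|^2. \tag{A.8}
$$

Put $q_i=\|\Pi_iA\|^2\le4\ell_i$, and let $q_i'$ and $\ell_i'$ be the values after $X_i$ is replaced. This replacement leaves $(I-\Pi_i)\hat A$ unchanged. If that matrix is zero, then $(I-\Pi_i)D_i=0$. Otherwise
$$
\|(I-\Pi_i)D_i\|=\big|\sqrt{1-q_i}-\sqrt{1-q_i'}\big|\le\max(q_i,q_i').
$$
Also $\|\Pi_iD_i\|^2\le2(q_i+q_i')$. Since $\ell_i'$ has the law of $\ell_i$ and $\sum_i\ell_i\le1$, we obtain $v_A\le24$.

For a unit $Z\in\mathcal U$, these bounds and (A.8) give
$$
\sum_i\langle D_i,Z\rangle^2\lesssim\sum_i(\ell_i^2+\ell_i'^2)+\max_i\ell_i+\max_i\ell_i' .
$$
By the definition of $\kappa_X$,
$$
\sum_iE\big[\ell_iI\{\ell_i>\kappa_X\}\big]\le P\big(\max_i\ell_i>\kappa_X\big)\le\kappa_X .
$$
The left side is unchanged when $\ell_i'$ replaces $\ell_i$. Splitting at the level $\kappa_X$ shows that each of $\sum_i\ell_i^2$, $\sum_i\ell_i'^2$, $\max_i\ell_i$ and $\max_i\ell_i'$ has mean at most $2\kappa_X$. Hence $\gamma_A\lesssim\kappa_X$. ∎

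### A.4. Proofs of Proposition 3.3 and Corollary 3.4

Under (3.1), let the truncation level $t$ tend to zero so slowly that $E(a^1_{12})^2\to0$. The variable $n^{-2}\|a^0\|^2$ has mean tending to one. By the variance formula for U-statistics and the bounds in (A.7), its variance is $O(t)$. Moreover, (A.7) gives $\max_ir_i(a^0)\to0$ in $L^2$.

By (A.5), $n^{-1}\|\Pi a-a^0\|\to0$ in $L^2$. Thus $\|\Pi a\|/n\to1$ in probability and $\kappa_X\to0$. Since $e_i\le r_i(a)^{1/2}\le r_i(a^0)^{1/2}+\|a^1\|/n$, also $\Lambda_X\to0$.

For a fixed law and kernel, (3.1) follows by dominated convergence. In general its two terms are at most $M_{X,\delta}/(\varepsilon n)^{\delta/2}$ and $M_{X,\delta}/(\varepsilon n^2)^{\delta/2}$, which proves the second case.

Under negative type, the integral operator $\mathcal K$ with kernel $-a$ is positive and has Hilbert–Schmidt norm one. Let $\mathcal E=\{g>\varepsilon n\}$, so that $P_X(\mathcal E)\le1/(\varepsilon n)$, and let $I_{\mathcal E}$ denote multiplication by its indicator. Then
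$$
E[gI_{\mathcal E}]=\operatorname{tr}\big(\mathcal K\cdot\mathcal K^{1/2}I_{\mathcal E}\mathcal K^{1/2}\big)\le\|I_{\mathcal E}\mathcal KI_{\mathcal E}\|_{\mathrm{HS}}\le\Big(\frac{M_{X,\delta}}{(\varepsilon n)^\delta}\Big)^{1/(2+\delta)},
$$
by the Cauchy–Schwarz and Hölder inequalities. This proves the third case.

For the corollary, note that for every $h>0$ the Kolmogorov distance is at most
$$
h^{-1}\mathcal W(\mu_n,\mu_n^\circ)+\sup_z\mu_n^\circ([z,z+h]),
$$
and that it bounds $|p_n-p_n^\circ|$.

Now assume the moment condition of [HP]. Each standardized moment is at least one, so each is $o(n^{\delta/2})$. Proposition 3.3 and Theorem 3.2 give oracle equivalence. By (3.10)–(3.11) of [HP], the null distribution function of $\sqrt{n(n-1)}R_n$ is uniformly within $o(1)$ of $H$, a centered law with variance two. By Lemma A.7 there, $H(z+h)-H(z)\le\sqrt{4h/\pi}$, where $\pi$ is the usual constant. These facts allow the factor $\sqrt{n(n-1)}$ to be replaced by $n$. They give (3.2) and the last assertion. ∎

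### A.5. Proof of Corollary 4.2

Let $\mathcal A$ be the space of arrays on $[n]_r$ with the two antisymmetries. Decompose it orthogonally into irreducible subspaces under relabeling. Their number is at most the number of orbits of pairs of $r$-tuples, which is bounded in terms of $r$.

For one such subspace, take the least $s\le r$ for which it embeds equivariantly in the arrays on $[n]_s$. Summing out an index is equivariant, so by minimality it annihilates the image. The image thus lies in $\mathcal H_s$. By Schur's lemma, the embedding can be scaled to an isometry.

We claim that $s\ge2$. Otherwise there would be a nonzero equivariant map $\mathbb R^n\to\mathcal A$. The image of the $k$th coordinate vector is invariant under all relabelings that fix $k$. In any tuple, one of the pairs $(i_1,i_2)$ and $(i_3,i_4)$ avoids $k$. Transposing that pair both preserves the entry and changes its sign. So the image is zero, a contradiction.

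Apply these isometries to the components of the arrays $f_X/\sqrt{(n)_r}$ and $f_Y/\sqrt{(n)_r}$. Multiply each $X$-component of order $s$ by $n^{1-s/2}\le1$. This writes $nU_n$ as $S_{\mathrm{id}}(A,B)$, where $A$ and $B$ are equivariant linear contractions of arrays of norm at most one.

Replacing observation $i$ changes only the tuples that contain $i$, and the change has squared norm at most $4r/n$. Each tuple contains $r$ indices. Hence $v_A,v_B\le4r$ and $\gamma_A,\gamma_B\le4r^2/n$, and Theorem 4.1(3) applies. ∎

### A.6. Details of Example 2

Work under independence. Let $N_X$, $N_Y$ and $N_{XY}$ count the unordered pairs that are tied in $X$, in $Y$, and in both. Then
$$
\frac{\langle a,b\rangle}n=\frac{k^2}{n(k-1)}\Big(2N_{XY}-\frac{2N_X+2N_Y}k+\frac{n(n-1)}{k^2}\Big).
$$
The tie indicators are pairwise independent, so $N_X/k$ and $N_Y/k$ tend to $\lambda$ in probability. The birthday limit theorem gives $N_{XY}\Rightarrow\mathrm{Poisson}(\lambda)$. Now (A.4), (A.5) and Proposition 3.3 yield (5.1).

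For $n=2m$, the Half-Permutation law is an average of permutation laws of samples of size $m$ from $Q$. By Theorem 3.2 and the convexity of $\mathcal W$, it converges in probability to the law in (5.1) with parameter $\lambda/4$.

The lowest atom of that law is $-\sqrt{\lambda/2}$. Its mass $e^{-\lambda/4}$ exceeds $0.95$ when $\lambda=0.2$, so the critical value converges to it. This point lies strictly between the first two atoms of (5.1). The rejection probability therefore tends to $P(N\ge1)=1-e^{-0.2}$. ∎

## REFERENCES

[HP] The source manuscript on generalized distance covariance and the Half-Permutation procedure, with running title *Test of independence*.

Albert, M., Bouret, Y., Fromont, M. and Reynaud-Bouret, P. (2015). Bootstrap and permutation tests of independence for point processes. *Ann. Statist.* 43, 2537–2564.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* 131, 528–552.

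Bergsma, W. and Dassios, A. (2014). A consistent test of independence based on a sign covariance related to Kendall's tau. *Bernoulli* 20, 1006–1028.

Berrett, T. B., Kontoyiannis, I. and Samworth, R. J. (2021). Optimal rates for independence testing via U-statistic permutation tests. *Ann. Statist.* 49, 2457–2490.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* 9, 586–596.

Gretton, A., Fukumizu, K., Teo, C., Song, L., Schölkopf, B. and Smola, A. (2007). A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.* 20.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist.* 19, 546–557.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

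Jiao, S., Wu, Y. and Xu, J. (2025). The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* 50, 225–251.

Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab.* 41, 3284–3305.

Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* 93, 439–455.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020). Ball covariance: a generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.* 115, 307–317.

Rindt, D., Sejdinovic, D. and Steinsaltz, D. (2021). Consistency of permutation tests of independence using distance covariance, HSIC and dHSIC. *Stat* 10, e364.

Romano, J. P. (1989). Bootstrap and randomization tests of some nonparametric hypotheses. *Ann. Statist.* 17, 141–159.

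Sejdinovic, D., Sriperumbudur, B., Gretton, A. and Fukumizu, K. (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist.* 41, 2263–2291.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Tech. J.* 41, 463–501.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

Zou, M., Xu, J., Ding, P. and Han, F. (2026). Decoupling and randomization for double-indexed permutation statistics. arXiv:2601.20018.

## APPENDIX: LEMMAS AND PROOFS

**PROOF OF LEMMA A.1.** The case $s=0$ is trivial. The coincidences between two tuples $i,i'\in[n]_s$ form a partial matching $\tau$ between their positions. Let $K_\tau(i,i')$ indicate that both tuples have distinct entries and that their coincidences are exactly $\tau$.

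For such a pair, $(\pi i,\pi i')$ is uniform on the $(n)_{2s-|\tau|}$ pairs with the same pattern. The second moment therefore equals
$$
\sum_\tau\frac{\langle w,(K_\tau\otimes K_\tau)w\rangle}{(n)_{2s-|\tau|}} .
$$
It suffices to show that $K_\tau$, compressed to the arrays that sum to zero in every index, has operator norm at most $C_sn^{(s-|\tau|)/2}$.

By inclusion–exclusion, $K_\tau$ is a linear combination of matrices $J_\beta$, with coefficients bounded in terms of $s$. Here $\beta$ ranges over the partitions of the $2s$ positions that keep each matched pair together, and $J_\beta(i,i')$ indicates that $(i,i')$ is constant on each block.

If $\beta$ has a singleton block, summing over that index shows that the compression of $J_\beta$ vanishes. Otherwise, let $q$ be the number of blocks that lie within one of the two tuples. These blocks contain only unmatched positions, and each has at least two, so $q\le s-|\tau|$. Apply the Cauchy–Schwarz inequality to the sums over these $q$ blocks and then to the sums over the remaining blocks. This gives $\|J_\beta\|_{\mathrm{op}}\le n^{q/2}$, as required. ∎

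**PROOF OF LEMMA A.2.** Write $S_\pi(A,B)=\langle A,\Xi_\pi B\rangle$, where $(\Xi_\pi B)_l(i)=n^{s_l/2}B_l(\pi i)$. For $M\in\mathcal H\otimes\mathcal H$,
$$
\langle M,\Xi_\pi\rangle=\sum_ln^{s_l/2}\sum_iM_{ll}(i,\pi i).
$$
Lemma A.1 gives
$$
E_\pi\langle M,\Xi_\pi\rangle^2\lesssim\|M\|^2. \tag{A.9}
$$
Taking $M$ of rank one proves the bound on the second moment, and with it the bound on the gradient.

The mixed Hessian is
$$
\nabla_A\nabla_B\Psi=E_\pi\big[\varphi'(S_\pi)\,\Xi_\pi+\varphi''(S_\pi)\,\Xi_\pi B\otimes\Xi_\pi^*A\big].
$$
By duality and (A.9), it remains to prove
$$
E_\pi\big|\langle M,\Xi_\pi B\otimes\Xi_\pi^*A\rangle\big|\lesssim\|M\|\,\|A\|\,\|B\|. \tag{A.10}
$$

Consider one block of $M$, with orders $s$ and $s'$, and drop the component labels. Its contribution is
$$
n^{(s+s')/2}\sum_{i\in[n]_s}\ \sum_{j\in[n]_{s'}}M(i,\pi j)\,B(\pi i)\,A(j).
$$
Split the sum according to the coincidences between $i$ and $j$. There are boundedly many patterns. Fix one with $q$ coincidences. After reordering positions, $i=(c,x)$ and $j=(c,y)$, where $c\in[n]_q$ and all entries of $(c,x,y)$ are distinct. Let $Z_c$ be the sum over $(x,y)$.

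Condition on $\pi c=c'$. The rest of $\pi$ is a uniform bijection from $[n]\setminus c$ to $[n]\setminus c'$. The sum $Z_c$ then has the form in Lemma A.1, with order $s+s'-2q$ and array
$$
w\big((x,y),(x',y')\big)=M\big((c,x),(c',y')\big)\,B(c',x')\,A(c,y).
$$
Each free index occurs in exactly one factor. That factor sums to zero in this index over $[n]$, and it vanishes when the index repeats an entry of the corresponding tuple $c$ or $c'$. So $w$ sums to zero in each index over its restricted range.

Let $M_{c,c'}$, $A_c$ and $B_{c'}$ denote the slices with these indices fixed. Since $n\ge4r$, Lemma A.1 applies and gives
$$
E_\pi\big[\,|Z_c|\ \big|\ \pi c=c'\big]\lesssim n^{q-(s+s')/2}\,\|M_{c,c'}\|\,\|A_c\|\,\|B_{c'}\| .
$$
The event $\pi c=c'$ has probability $O(n^{-q})$. The pattern therefore contributes at most a constant times
$$
\sum_{c,c'}\|M_{c,c'}\|\,\|A_c\|\,\|B_{c'}\|\le\|M\|\,\|A\|\,\|B\|,
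$$
by the Cauchy–Schwarz inequality. This proves (A.10). ∎

**PROOF OF LEMMA A.3.** Take $2n$ independent pairs $(X_i^0,Y_i^0)$ and $(X_i^1,Y_i^1)$ from $P$. For $\sigma\in\{0,1\}^n$, write $A(\sigma)=A(X_1^{\sigma_1},\dots,X_n^{\sigma_n})$, and define $B(\sigma)$ likewise. Extend both maps to $[0,1]^n$ so that they are affine in each coordinate. The extensions take values in the given convex sets.

Let $(\sigma_i,\tau_i)$ be independent pairs of fair bits that agree with probability $\theta$. The sample $(X_i^{\sigma_i},Y_i^{\tau_i})_{i\le n}$ is drawn from $P$ when $\theta=1$ and from $Q$ when $\theta=0$.

Let $\mathcal I$ contain each index independently with probability $\eta$. For $i\notin\mathcal I$ put $(u_i,w_i)=(\sigma_i,\tau_i)$. For $i\in\mathcal I$ draw $(u_i,w_i)$ uniformly from $[0,1]^2$.

*Bounds for the extensions.* Round $u$ to $\sigma'$ by independent Bernoulli$(u_i)$ draws. Averaging over the rounding turns $A(\sigma')$ into $A(u)$ and $\partial_iA(\sigma')$ into $\partial_iA(u)$.

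The vector $\sigma'$ is uniform and independent of $\mathcal I$ and of the data. Up to signs, the family $(\partial_iA(\sigma'))_i$ has the law of $(D_i)_i$. Jensen's inequality gives
$$
E\sup_{\|Z\|\le1}\sum_i\langle\partial_iA(u),Z\rangle^2\le\gamma_A,\qquad E\sum_{i\in\mathcal I}\|\partial_iA(u)\|^2\le\eta v_A. \tag{A.11}
$$
Given $\mathcal I$, the vector $\sigma'$ is $\sigma$ with the coordinates in $\mathcal I$ resampled. Jensen's inequality and the inequality of Efron and Stein (1981) give
$$
E\|A(u)-A(\sigma)\|^2\le E\|A(\sigma')-A(\sigma)\|^2\le\eta v_A. \tag{A.12}
$$
The same bounds hold for $B$, $w$ and $\tau$.

*Proof of (A.1).* Let $G(\theta)=Ef(A(u),B(w))$, a polynomial in $\theta$. By (A.12), both $|G(1)-E_Pf|$ and $|G(0)-E_Qf|$ are at most $L_1\sqrt{\eta v}$.

Differentiating the law of $(u_i,w_i)$ in $\theta$ and integrating a smooth function $\psi$ against it gives
$$
\frac{1-\eta}2\{\psi(1,1)-\psi(1,0)-\psi(0,1)+\psi(0,0)\}=\frac{1-\eta}2\int_{[0,1]^2}\partial_1\partial_2\psi .
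$$
The integral is the expectation of $\partial_1\partial_2\psi(u_i,w_i)$ given $i\in\mathcal I$. Summing over $i$, we obtain
$$
G'(\theta)=\frac{1-\eta}{2\eta}\,E\Big\langle\nabla_A\nabla_Bf\big(A(u),B(w)\big),\ \sum_{i\in\mathcal I}\partial_iA(u)\otimes\partial_iB(w)\Big\rangle .
$$
The smoothing has placed all $n$ mixed differences at one common point, so the Hilbert–Schmidt bound applies to their sum. We have
$$
\Big\|\sum_{i\in\mathcal I}\partial_iA\otimes\partial_iB\Big\|_{\mathrm{HS}}^2\le\Big(\sup_{\|Z\|\le1}\sum_i\langle\partial_iA,Z\rangle^2\Big)\sum_{i\in\mathcal I}\|\partial_iB\|^2 .
$$
By (A.11) and the Cauchy–Schwarz inequality, $|G'(\theta)|\le L_2\sqrt{\gamma_Av_B/\eta}$. The roles of $A$ and $B$ may be exchanged. Integrating over $\theta$ proves (A.1).

*Proof of (A.2).* Put $\bar f(u)=f(A(u),B(u))$. The coordinates of $u$ are independent, and the law of each dominates $\eta$ times Lebesgue measure on $[0,1]$. For a smooth function $\psi$ of one coordinate,
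$$
\operatorname{Var}\psi(u_i)\le\frac14\int_0^1\psi'^2\le\frac1{4\eta}E\psi'(u_i)^2 .
$$
The Efron–Stein inequality and (A.11) then give
$$
E\operatorname{Var}\big(\bar f(u)\mid\text{data}\big)\le\frac{L_1^2(\gamma_A+\gamma_B)}{4\eta}.
$$
Since $u$ and $1-u$ have the same law,
$$
E|\bar f(u)-\bar f(1-u)|\le L_1\sqrt{(\gamma_A+\gamma_B)/\eta}.
$$
By (A.12), replacing $u$ by $\sigma$ in both terms costs at most $2L_1\sqrt{\eta v}$. Finally, $\bar f(\sigma)$ and $\bar f(1-\sigma)$ are independent copies of $f(A,B)$ under $P$. Their mean absolute difference is at least $E_P|f-E_Pf|$, which proves (A.2). ∎
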